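\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\Limsup}{Lim\,sup}

\begin{document}
\title{A short proof of the representation formulas for maximal monotone operators of type (D) in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a maximal monotone operator of type (D) in a real Banach space $X$. We show, by completing one square, that the boundary of $Ax$ consists of the norm limits of values of $A$ at points $y\to x$, $y\neq x$. Whenever $Ax\ne X^*$, it follows that $Ax$ is the convex hull of these limits plus the normal cone to the domain. This gives a short proof of the representation theorem of Tran, Nguyen and Hien and removes its strict convexity and Kadec--Klee assumptions. The excluded case $Ax=X^*$ occurs only when the domain is $\{x\}$, and there the formula is false. We also represent the faces and the support function of a nonempty value $Ax$ without any assumption on the norm.
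\end{abstract}

\section{Introduction}

A maximal monotone operator $A:X\rightrightarrows X^*$ is strongly constrained by its behavior near a point, and it is natural to ask how $Ax$ can be computed from the values $Ay$ with $y$ close to $x$. Some care is needed in choosing the limits. Borwein et al.~\cite{BFG} showed that even the graph of a subdifferential may fail to be norm$\times$weak$^*$ closed.

Borwein and Yao~\cite{BY} answered the question for operators whose domains have interior points. Hantoute and Nguyen~\cite{HN} treated arbitrary domains in Hilbert spaces, where they described the boundary and the faces of $Ax$ by norm limits of nearby values. Nguyen and Khanh~\cite{NK} simplified that work by means of the Yosida approximation and carried it over to uniformly convex spaces with uniformly convex duals.

Outside reflexive spaces, a suitable class is that of the operators of type (D), which goes back to Gossez~\cite{Go}. For such an operator, the main theorem of Tran, Nguyen and Hien~\cite[Theorem 3.1]{TNH} states that
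\begin{equation}\label{I1}
Ax=\co\overline{\Big\{\mathrm{bw}^*\text{-}\Limsup_{y\to x,\,y\ne x}Ay\Big\}}+N_{\overline{D(A)}}(x)
\end{equation}
if $X^*$ is strictly convex, and that
\begin{equation}\label{I2}
Ax=\co\Big\{\mathrm{s}\text{-}\Limsup_{y\to x,\,y\ne x}Ay\Big\}+N_{\overline{D(A)}}(x)
\end{equation}
if $X^*$ also has the w$^*$-Kadec--Klee property. Both statements tacitly require $Ax\neq X^*$; see Remark~\ref{R}. Their proof develops estimates for the approximate duality mapping and builds a Yosida approximation along subnets. It applies this approximation to a shifted operator to reach the faces of $Ax$. It then passes from the faces to the boundary by Phelps' density theorem for weak$^*$ support points~\cite{Ph}.

In this paper we prove \eqref{I1} and \eqref{I2} for operators of type (D) in every real Banach space, provided that $Ax\ne X^*$. All of the steps just listed are replaced by one estimate. Given a boundary point $x^*$ of $Ax$, we take $z^*$ close to $x^*$ but \emph{outside} $Ax$, and solve the resolvent inclusion at $(x,z^*)$ approximately. The resulting point $(y,y^*)$ of the graph has $y\ne x$ because $z^*\notin Ax$, and it is close to $(x,x^*)$ by monotonicity. No faces, minimal-norm selections, compactness or renorming enter this argument.

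Like~\cite{TNH}, we start from the approximate solvability of the resolvent inclusion~\cite{MS}, which Simons~\cite{Si1,Si2} calls quasidensity. Using it at a point off the graph is an idea from Simons' work on negative alignment~\cite[Section 11]{Si1}; see also~\cite{VZ}. Our passage from the boundary of $Ax$ to the whole set is a variant of the elementary argument in~\cite{TNH}.

Section~\ref{S2} collects notation and background. Section~\ref{S3} contains the proof of the representation formulas. In Section~\ref{S4}, which is independent of Section~\ref{S3}, we treat faces and support functions. To keep the paper self-contained, the appendix derives quasidensity from the definition of type (D).

\section{Preliminaries}\label{S2}

Let $X$ be a real Banach space with dual $X^*$ and bidual $X^{**}$. Convergence, closures and boundaries refer to the norm unless we say otherwise. We write $\co C$ and $\bd C$ for the convex hull and the boundary of a set $C$, with the conventions $\co\varnothing=\varnothing$ and $\varnothing+C=\varnothing$.

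An operator $A:X\rightrightarrows X^*$, with domain $D(A)$ and graph $Gr(A)$, is \emph{maximal monotone} if, for all $(x,x^*)\in X\times X^*$,
\begin{equation}\label{max}
x^*\in Ax\iff \langle x^*-y^*,x-y\rangle\ge0\ \text{ for all }(y,y^*)\in Gr(A).
\end{equation}
For $x\in X$ we abbreviate the normal cone $N_{\overline{D(A)}}(x)$ to
\[
N(x):=\{u^*\in X^*:\langle u^*,y-x\rangle\le0\text{ for all }y\in D(A)\}.
\]
Three standard facts can be read off from \eqref{max}.
\begin{itemize}
\item[(F1)] $Ax$ is convex and weak$^*$ closed.
\item[(F2)] $Ax+N(x)\subset Ax$.
\item[(F3)] If $y_i\to x$ and a bounded net $y_i^*\in Ay_i$ converges weak$^*$ to $x^*$, then $x^*\in Ax$.
\end{itemize}

\begin{definition}\rm
A maximal monotone operator $A$ is of \emph{type (D)} if the following holds. Whenever $(x^{**},x^*)\in X^{**}\times X^*$ satisfies $\langle x^{**}-y,x^*-y^*\rangle\ge0$ for all $(y,y^*)\in Gr(A)$, some bounded net $(y_i,y_i^*)$ in $Gr(A)$ satisfies $y_i\to x^{**}$ weak$^*$ and $y_i^*\to x^*$ in norm.
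\end{definition}

We use type (D) only through the following known result.

\begin{theorem}[{\cite[Theorem 4.4]{MS}}]\label{QD}
Let $A$ be maximal monotone of type (D). For all $(z,z^*)\in X\times X^*$ and $\lambda,\varepsilon>0$ there is $(y,y^*)\in Gr(A)$ such that
\begin{equation}\label{qd}
\lambda\|y-z\|^2+\lambda^{-1}\|y^*-z^*\|^2+2\langle y^*-z^*,y-z\rangle<\varepsilon .
\end{equation}
\end{theorem}

In~\cite{MS} and in \cite[Theorem 2.1]{TNH} this is expressed as the surjectivity of $A+J_\varepsilon(\cdot-z)$ for all $\varepsilon>0$, where $J_\varepsilon$ is the $\varepsilon$-subdifferential of $\frac12\|\cdot\|^2$. For $\lambda=1$ the two forms agree, because $u^*\in J_\varepsilon(u)$ means $\|u\|^2+\|u^*\|^2-2\langle u^*,u\rangle\le2\varepsilon$. A general $\lambda$ is obtained by using the norm $\sqrt\lambda\,\|\cdot\|$ on $X$.

Finally, we name the two limit sets in \eqref{I1} and \eqref{I2}.
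\begin{itemize}
\item $L(x):=\mathrm{s}\text{-}\Limsup_{y\to x,\,y\ne x}Ay$ is the set of norm limits of sequences $y_n^*\in Ay_n$ with $y_n\to x$ and $y_n\ne x$. Nets give the same set, since the norm topologies are metrizable.
\item $K(x):=\mathrm{bw}^*\text{-}\Limsup_{y\to x,\,y\ne x}Ay$ is the set of weak$^*$ limits of bounded nets $y_i^*\in Ay_i$ with $y_i\to x$ and $y_i\ne x$.
\end{itemize}
Convergent sequences are bounded, so (F1) and (F3) give
\begin{equation}\label{chain}
L(x)\subset\overline{K(x)}\subset Ax.
\end{equation}

\section{Representation formulas for the values of operators of type (D)}\label{S3}

In this section we first identify the boundary of $Ax$, and then recover $Ax$ from its boundary.

\begin{proposition}\label{P}
Let $X$ be a real Banach space and let $A:X\rightrightarrows X^*$ be maximal monotone of type (D). Then $\bd Ax=L(x)$ for every $x\in X$.
\end{proposition}

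\begin{proof}
Let $x^*\in\bd Ax$ and $\delta>0$. Choose $z^*\notin Ax$ with $\|z^*-x^*\|\le\delta$. Since $Ax$ is closed, $x^*\in Ax$ and the distance $d$ from $z^*$ to $Ax$ satisfies $0<d\le\delta$. Theorem~\ref{QD} provides $(y,y^*)\in Gr(A)$ with
\begin{equation}\label{key}
\|y-x\|^2+\|y^*-z^*\|^2+2\langle y^*-z^*,y-x\rangle<d^2 .
\end{equation}
Here $y\neq x$, for otherwise $y^*\in Ax$ and $\|y^*-z^*\|<d$. By monotonicity,
\[
\langle y^*-z^*,y-x\rangle\ge\langle x^*-z^*,y-x\rangle\ge-\delta\|y-x\|.
\]
Inserting this into \eqref{key} and completing the square, we get
\[
(\|y-x\|-\delta)^2+\|y^*-z^*\|^2<2\delta^2 .
\]
Hence $\|y-x\|<3\delta$ and $\|y^*-x^*\|<3\delta$. As $\delta$ is arbitrary, $x^*\in L(x)$.

Conversely, let $y\ne x$ and $y^*\in Ay$. The nonzero functional $\langle\cdot,y-x\rangle$ is at most $\langle y^*,y-x\rangle$ on $Ax$, so $y^*$ is not an interior point of $Ax$. Thus $L(x)$ misses the interior of $Ax$, and \eqref{chain} gives $L(x)\subset\bd Ax$.
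\end{proof}

The main theorem needs only the first half of this proof.

\begin{theorem}\label{T}
Let $X$ be a real Banach space and let $A:X\rightrightarrows X^*$ be maximal monotone of type (D). Then, for every $x\in X$ with $Ax\ne X^*$,
\begin{equation}\label{main}
Ax=\co L(x)+N(x)=\co\overline{K(x)}+N(x).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{chain}, (F1) and (F2),
\[
\co L(x)+N(x)\subset\co\overline{K(x)}+N(x)\subset Ax .
\]
Now let $x^*\in Ax$. Choose $z^*\notin Ax$ and put $u^*:=x^*-z^*$. The set
\[
I:=\{t\in\mathbb R:x^*+tu^*\in Ax\}
\]
is a closed interval that contains $0$ but not $-1$. For each finite endpoint $t$ of $I$, the point $x^*+tu^*$ lies in $\bd Ax$, and hence in $L(x)$ by Proposition~\ref{P}.

If $I$ is bounded, it follows that $x^*\in\co L(x)$. Otherwise $I=[a,+\infty)$ with $a\le0$. Letting $t\to+\infty$ in
\[
\langle x^*+tu^*-y^*,x-y\rangle\ge0,\qquad (y,y^*)\in Gr(A),
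\]
shows that $u^*\in N(x)$. Therefore $x^*=(x^*+au^*)+|a|u^*\in L(x)+N(x)$.
\end{proof}

\begin{remark}\label{R}\rm
By \eqref{max}, $Ax=X^*$ holds exactly when $D(A)=\{x\}$. The operator with graph $\{x\}\times X^*$ is maximal monotone of type (D), and for it $L(x)=K(x)=\varnothing$. So both \eqref{I1} and \eqref{I2} fail in this case, even for $X=\mathbb R$. The case is not excluded in the statement of \cite[Theorem 3.1]{TNH}, but the proof there picks a point of $\bd Ax$ and thus assumes it away. Theorem~\ref{T} covers every other case. \hfill$\Diamond$
\end{remark}

The two applications in \cite[Theorems 3.2 and 3.3]{TNH} now follow, the first without renorming and the second without assumptions on $X^*$.

\begin{corollary}
Formula \eqref{main} holds at every $x$ with $Ax\ne X^*$ in each of the following cases:
\begin{itemize}
\item[(a)] $X$ is reflexive and $A$ is maximal monotone;
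\item[(b)] $X$ is a real Banach space and $A=\partial f$, where $f$ is proper, convex and lower semicontinuous. In this case $N(x)=N_{\overline{\dom f}}(x)$.
\end{itemize}
\end{corollary}

\begin{proof}
In (a), constant nets show that $A$ is of type (D). In (b), $\partial f$ is maximal monotone of type (D) by \cite[Th\'eor\`eme 3.1]{Go}, and $D(\partial f)$ is dense in $\dom f$ by~\cite{BR}.
\end{proof}

\section{Representation formulas for faces and support functions}\label{S4}

In this section $A$ is maximal monotone of type (D) in a real Banach space $X$, and $x\in D(A)$. For $v\in X$ put
\[
\sigma_{Ax}(v):=\sup_{u^*\in Ax}\langle u^*,v\rangle,\qquad
A(x;v):=\{x^*\in Ax:\langle x^*,v\rangle=\sigma_{Ax}(v)\}.
\]
For $y\in D(A)$ let $A^\circ y$ denote any one element of least norm in $Ay$. Such an element exists by (F1) and the Banach--Alaoglu theorem. The same theorem and (F3) give
\begin{equation}\label{usc}
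\limsup_{t\downarrow0}\,\langle u_t^*,v\rangle\le\sigma_{Ax}(v)
\quad\text{if }y_t\to x\text{ and }u_t^*\in Ay_t\text{ is bounded.}
\end{equation}
We now use Theorem~\ref{QD} after moving the first coordinate instead of the second.

\begin{lemma}\label{L}
Let $x^*\in Ax$, $v\in X$ and $\mu>0$. There are bounded families $w_t\in X$ and $y_t^*\in A(x+tw_t)$, $0<t\le1$, such that
\[
\limsup_{t\downarrow0}\big(\mu\|w_t-v\|^2+\mu^{-1}\|y_t^*-x^*\|^2\big)\le2\big(\sigma_{Ax}(v)-\langle x^*,v\rangle\big).
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{QD} at $(x+tv,x^*)$ with $\lambda=\mu/t$ and $\varepsilon=t^2$, and write the resulting point as $(x+tw_t,y_t^*)$. Monotonicity gives $\langle y_t^*-x^*,w_t\rangle\ge0$. Dividing \eqref{qd} by $t$, we therefore obtain
\[
\mu\|w_t-v\|^2+\mu^{-1}\|y_t^*-x^*\|^2<2\langle y_t^*-x^*,v\rangle+t .
\]
This bounds $y_t^*$, and then $w_t$. Hence $x+tw_t\to x$, and \eqref{usc} finishes the proof.
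\end{proof}

The next theorem was proved in \cite[Theorems 3.1 and 3.2]{NK} when $X$ and $X^*$ are uniformly convex. Part (b) is \cite[Theorem 4.1]{TNH} when $X^*$ and $X^{**}$ are strictly convex and $X$ and $X^*$ have the w- and w$^*$-Kadec--Klee properties, respectively.

\begin{theorem}
Let $X$ be a real Banach space, let $A:X\rightrightarrows X^*$ be maximal monotone of type (D), and let $x\in D(A)$ and $v\in X$.
\begin{itemize}
\item[(a)] $A(x;v)$ is the set of norm limits of sequences $y_n^*\in A(x+t_nw_n)$ with $t_n\downarrow0$ and $w_n\to v$.
\item[(b)] With the convention $\langle A^\circ y,w\rangle=+\infty$ for $y\notin D(A)$,
\[
\sigma_{Ax}(v)=\liminf_{t\downarrow0,\ w\to v}\langle A^\circ(x+tw),w\rangle .
\]
\end{itemize}
\end{theorem}

\begin{proof}
For $u^*\in Ax$, $t>0$ and $y^*\in A(x+tw)$, monotonicity gives $\langle u^*,w\rangle\le\langle y^*,w\rangle$. This proves the inequality ``$\le$'' in (b). Together with (F3), it also shows that the limits in (a) belong to $A(x;v)$. Conversely, if $x^*\in A(x;v)$, then Lemma~\ref{L} yields $w_t\to v$ and $y_t^*\to x^*$. This proves (a).

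For ``$\ge$'' in (b), we may assume that $\sigma:=\sigma_{Ax}(v)$ is finite. Let $\varepsilon>0$ and choose $x^*\in Ax$ with $2(\sigma-\langle x^*,v\rangle)<\varepsilon$. Put $M:=1+\|x^*\|$ and apply Lemma~\ref{L} with $\mu=M^2/\varepsilon$. For all small $t$ we get $\|w_t-v\|\le\varepsilon/M\le\varepsilon$ and $\|y_t^*-x^*\|\le M$. Then $a_t^*:=A^\circ(x+tw_t)$ satisfies $\|a_t^*\|\le\|y_t^*\|\le2M$, and \eqref{usc} gives
\[
\limsup_{t\downarrow0}\,\langle a_t^*,w_t\rangle\le\limsup_{t\downarrow0}\,\langle a_t^*,v\rangle+2\varepsilon\le\sigma+2\varepsilon .
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\appendix
\section{Proof of Theorem~\ref{QD}}

This appendix contains no new result. It presents the separation and iteration argument of Marques Alves and Svaiter~\cite{MS0,MS} (see also~\cite{Si1,VZ}), written with finite averages in place of representative functions.

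After rescaling the norm we may take $\lambda=1$. On $Z:=X\times X^*$ put
\[
\|(x,x^*)\|^2:=\|x\|^2+\|x^*\|^2,\qquad q(x,x^*):=\langle x^*,x\rangle,\qquad r:=q+\tfrac12\|\cdot\|^2\ge0 .
\]
With $G:=Gr(A)$, we must show that $\inf_{g\in G}r(g-p)=0$ for every $p\in Z$.

For a finitely supported probability measure $\mu$ on $G$, let $b_\mu$ be its barycenter and let $V_\mu:=\int q\,d\mu-q(b_\mu)$. Since $q$ is a quadratic form, $\int q(g-p)\,d\mu(g)=V_\mu+q(b_\mu-p)$ for all $p\in Z$. Using this identity twice, together with monotonicity, we find
\begin{equation}\label{var}
V_\mu+V_\nu+q(b_\mu-b_\nu)=\iint q(g-g')\,d\mu(g)\,d\nu(g')\ge0 .
\end{equation}
In particular $V_\mu\ge0$. Taking for $\nu$ a point mass gives $q(b_\mu-g)\ge-V_\mu$ for all $g\in G$.

\medskip
\noindent\emph{Step 1: for every $p\in Z$, the number $c:=\inf_\mu\,[V_\mu+r(b_\mu-p)]$ is zero.}
Clearly $c\ge0$. Translating $G$ preserves type (D) and the numbers $V_\mu$, so we may assume that $p=0$. The convex set of all pairs $(b_\mu,\,c-\int q\,d\mu)$ is then disjoint from the open convex set $\{(b,s)\in Z\times\mathbb R:s>\frac12\|b\|^2\}$. The latter projects onto $Z$, so a separating hyperplane is the graph of a continuous affine function $\zeta-\beta$, where $\zeta=(u^*,u^{**})\in Z^*$ and $\beta\in\mathbb R$. Thus
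\[
c-q\le\zeta-\beta\ \text{ on }G,\qquad \zeta-\beta\le\tfrac12\|\cdot\|^2\ \text{ on }Z.
\]
The second inequality gives $\beta\ge\frac12\|\zeta\|^2\ge-\langle u^{**},u^*\rangle$. The first then gives
\[
0\le c\le\langle y+u^{**},y^*+u^*\rangle\quad\text{for all }(y,y^*)\in G .
\]
By type (D), there is a bounded net in $G$ with $y_i^*\to-u^*$ in norm. The right-hand side tends to $0$ along this net, so $c=0$.

\medskip
\noindent\emph{Step 2: from barycenters to the graph.}
Fix $p\in Z$ and $0<\delta<1$, and put $b_0:=p$. By Step 1 we can successively choose measures $\mu_n$, $n\ge1$, such that $b_n:=b_{\mu_n}$ and $V_n:=V_{\mu_n}$ satisfy
\[
V_n+r(b_n-b_{n-1})\le4^{-n}\delta^2 .
\]
For $n\ge1$, \eqref{var} yields
\[
\tfrac12\|b_{n+1}-b_n\|^2\le r(b_{n+1}-b_n)+V_{n+1}+V_n\le2\cdot4^{-n}\delta^2 .
\]
Hence $(b_n)$ converges to some $b$ with $\|b-b_1\|\le2\delta$. Letting $n\to\infty$ in $q(b_n-g)\ge-V_n$ and using \eqref{max}, we get $b\in G$.

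Finally, fix $g_0\in G$. From $r(b_1-p)\le1$ and $q(b_1-g_0)\ge-1$ we obtain
\[
\tfrac12\|b_1-p\|^2\le2+q(b_1-g_0)-q(b_1-p).
\]
The right-hand side is a continuous affine function of $b_1$, so $b_1$ stays in a bounded set independent of $\delta$. Since $r$ is Lipschitz on bounded sets, $r(b-p)\le\delta^2+C\delta$ with $C$ independent of $\delta$. Letting $\delta\to0$ proves the theorem. \qed

\begin{thebibliography}{99}

\bibitem{BFG} J. Borwein, S. Fitzpatrick, R. Girgensohn, Subdifferentials whose graphs are not norm$\times$weak$^*$ closed, \emph{Canad. Math. Bull.} 46 (2003), 538--545.

\bibitem{BY} J. M. Borwein, L. Yao, Structure theory for maximally monotone operators with points of continuity, \emph{J. Optim. Theory Appl.} 157 (2013), 1--24.

\bibitem{BR} A. Br{\o}ndsted, R. T. Rockafellar, On the subdifferentiability of convex functions, \emph{Proc. Amer. Math. Soc.} 16 (1965), 605--611.

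\bibitem{Go} J.-P. Gossez, Op\'erateurs monotones non lin\'eaires dans les espaces de Banach non r\'eflexifs, \emph{J. Math. Anal. Appl.} 34 (1971), 371--395.

\bibitem{HN} A. Hantoute, B. T. Nguyen, Boundary of maximal monotone operators values, \emph{Appl. Math. Optim.} 82 (2020), 225--243.

\bibitem{MS0} M. Marques Alves, B. F. Svaiter, Br{\o}ndsted--Rockafellar property and maximality of monotone operators representable by convex functions in non-reflexive Banach spaces, \emph{J. Convex Anal.} 15 (2008), 693--706.

\bibitem{MS} M. Marques Alves, B. F. Svaiter, On Gossez type (D) maximal monotone operators, \emph{J. Convex Anal.} 17 (2010), 1077--1088.

\bibitem{NK} B. T. Nguyen, P. D. Khanh, Faces and support functions for the values of maximal monotone operators, arXiv:1911.04892.

\bibitem{Ph} R. R. Phelps, Weak$^*$ support points of convex sets in $E^*$, \emph{Israel J. Math.} 2 (1964), 177--182.

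\bibitem{Si1} S. Simons, ``Densities'' and maximal monotonicity, \emph{J. Convex Anal.} 23 (2016), 1017--1050.

\bibitem{Si2} S. Simons, Quasidense monotone multifunctions, \emph{Set-Valued Var. Anal.} 26 (2018), 5--26.

\bibitem{TNH} Nguyen B. Tran, Tran N. Nguyen, Huynh M. Hien, Representation formulas for maximal monotone operators of type (D) in Banach spaces whose dual spaces are strictly convex, arXiv:2401.00293. See also the same authors' Representations for maximal monotone operators of type (D) in Banach spaces, \emph{J. Optim. Theory Appl.} 203 (2024), 1--19. Theorem numbers and comparisons here refer to the arXiv text; the journal text was not consulted.

\bibitem{VZ} M. D. Voisei, C. Z\u{a}linescu, Strongly-representable monotone operators, \emph{J. Convex Anal.} 16 (2009), 1011--1033.

\end{thebibliography}
\end{document}
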